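# When Do Unlabeled Proxies Help? Minimax Bounds for Arbitrary Measurement Channels and Distribution Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** When covariates are seen only through noisy proxies, the best predictor depends on the latent covariate density, so unlabeled proxies carry information about it. We determine what this information is worth. For every known measurement channel and every bounded function class, we give a necessary and sufficient condition, up to logarithmic factors, for attaining the noiseless learning rate from $n$ labels and $N$ proxies. The latent density is only assumed to be bounded above and below. The condition splits a posterior covariance operator into a small part, a part learned from unlabeled proxies, and a low rank part learned from labels. For $\beta$-smooth regression in dimension $d$ with Gaussian noise, the minimax excess risk at the worst noise level is $n^{-2\beta/(2\beta+d)}+N^{-2/d}$, again up to logarithms. Unlabeled proxies improve this rate exactly when $(\beta-1)(d-2)>2$. The same holds for distribution regression on a finite alphabet at the worst bag size.

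## 1 Introduction

Minimax gains in semi-supervised learning (SSL) are usually obtained by assuming a link between the covariate distribution and the regression function, such as cluster or manifold structure (Lafferty and Wasserman, 2007; Singh et al., 2008; Azizyan et al., 2013). Measurement error creates such a link by itself. The best prediction from a proxy is a posterior mean, and the prior in that posterior is the latent covariate distribution.

Kim and Kim (2026) study SSL with noisy proxies. They show that ridge regression on learned kernel eigenfeatures attains the oracle rate $n^{-q/(q+1)}$ under eigenvalue decay $j^{-q}$. For regularly spaced eigenvalues, they require both $1/N$ and the proxy perturbation to be $o(n^{-(3q+2)/(q+1)})$, so the noise is negligible to begin with. We ask what happens when it is not. *For a given channel, which part of the cost of measurement error can be paid with unlabeled proxies, and which part must be paid with labels?*

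Our answer uses one linear operator, which records how the posterior mean responds to a change in the latent density. Every splitting of this operator into three parts yields an estimator. Conversely, if no splitting is cheap, convex duality produces a family of latent densities on which every estimator fails.

### 1.1 Measurement Error and Empirical Bayes

Fan and Truong (1993) study recovery of the latent regression function, and Carroll et al. (2009) study prediction from contaminated covariates. Risebrow and Berrett (2026) treat semi-supervised linear regression with missing covariates. Dang et al. (2026) obtain minimax rates for the Bayes predictor in a Gaussian linear model with vanishing measurement error. They identify an extra cost that disappears when the latent covariance is known. We study the analogous nonparametric cost, for all channels and all $N$.

With a known regression function and no labels, our problem is empirical Bayes estimation. Sharp regret bounds are available for Poisson and normal channels at fixed noise (Polyanskiy and Wu, 2021; Chen and Wu, 2026; Kang et al., 2026). By Tweedie's formula, the term $\theta^{2-d}/N$ in our Gaussian example corresponds to known rates for smoothed score estimation (Wibisono et al., 2024; Dou et al., 2024).

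The closest technique is Proposition 7 of Polyanskiy and Wu (2021). Our class of priors, the operators $T$ and $K_f$ below, and their use in an Assouad argument come from that paper. There the perturbations are constructed separately for each channel. We obtain them by duality, add a component that the linearization at the reference prior misses, and prove a matching upper bound. The duality follows the theory of nearly optimal linear estimators in Gaussian models (Donoho et al., 1990; Juditsky and Nemirovski, 2018).

### 1.2 Main results and contributions

There are three contributions. First, Theorems 3.1 and 3.2 characterize when the oracle rate is attainable, and give the minimax rate whenever it is not. They need no eigengap, identifiability, additivity or small noise condition. Second, we compute the rate for Gaussian noise, ordinary smooth noise and rounding, which depend on $N$ in three different ways. We also show that spectral ridge regression can miss the gain from unlabeled data entirely. Third, we find the tradeoff between bag size and number of unlabeled bags for distributions on a finite alphabet.

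## 2 Set Up and Notation

Fix a reference probability measure $\nu$ on a latent space $\mathcal U$ and a known Markov kernel $\mathsf M$ from $\mathcal U$ to a proxy space. Both spaces are standard Borel. Let $\mathcal F$ be a class of measurable functions with $|f|\le1/2$, and let
$$\mathcal P=\Big\{p:\ \tfrac12\le p\le\tfrac32,\ \int p\,d\nu=1\Big\}.$$
For unknown $f\in\mathcal F$ and $p\in\mathcal P$, the iid triples $(U_i,\widehat U_i,Y_i)$ satisfy
$$U\sim p\,d\nu,\qquad \widehat U\sim\mathsf M(\cdot\mid U),\qquad |Y|\le1,\qquad \mathbb E[Y\mid U,\widehat U]=f(U).$$
We observe $\widehat U_1,\dots,\widehat U_N$ and $Y_1,\dots,Y_n$, where $3\le n\le N$.

Write $\mathbb E_0$ for expectation when $U\sim\nu$, and $\mu$ for the corresponding law of $\widehat U$. The operator
$$Tu=\mathbb E_0[u(U)\mid\widehat U]$$
is a contraction from $L_2(\nu)$ to $L_2(\mu)$. The proxies have $\mu$-density $Tp$, and the Bayes predictor is $r_{f,p}=T(fp)/Tp$. The minimax excess prediction risk is
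$$\mathfrak R=\mathfrak R(\mathcal F)=\inf_{\widehat g}\ \sup\ \mathbb E\big[(\widehat g(\widehat U)-r_{f,p}(\widehat U))^2\big],$$
where $\widehat U$ is a fresh proxy and the supremum runs over the model.

Our benchmark is the usual entropy rate for noiseless covariates,
$$\epsilon_n^2=\inf_{\epsilon>0}\Big\{\epsilon^2+\frac{1+\log\mathcal N(\epsilon)}n\Big\},$$
where $\mathcal N(\epsilon)$ is the least size of an $\epsilon$-net of $\mathcal F$ in $L_2(\nu)$ with centers in $\mathcal F$. We call it the oracle rate.

Let $v_f$ be the conditional variance of $f(U)$ given $\widehat U$ under $\mathbb E_0$. Define the posterior covariance operator and the posterior spread by
$$K_fu=T(fu)-Tf\cdot Tu,\qquad \omega_f=\mathbb E_0\big[\,|f(U)-Tf(\widehat U)|\ \big|\ \widehat U\big],$$
and set
$$B_fu=(K_fu,\ \omega_f\,Tu)\in\mathbb H:=L_2(\mu)\oplus L_2(\mu).$$

A *splitting* is an identity $B_f=R+GT+F$ between bounded operators, with $G$ Hilbert–Schmidt and $F$ of finite rank. With $\|R\|_{\infty\to2}=\sup_{|u|\le1}\|Ru\|$, put
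$$\psi(f)=\inf_{B_f=R+GT+F}\Big\{\|R\|_{\infty\to2}^2+\frac{\|G\|_{HS}^2}{N}+\frac{\operatorname{rank}F}{n}\Big\},\qquad \Psi=\sup_{f\in\mathcal F}\psi(f).\tag{1}$$
The estimator below ignores $R$, learns $GT$ from proxies, and learns $F$ from labels.

Unmarked norms are Hilbert space norms. The symbols $\lesssim,\asymp$ hide constants, while $\lessapprox,\approx$ also hide powers of $\log N$.

## 3 SSL through an Arbitrary Channel

### 3.1 Estimation

Choose a net $\mathcal F_\epsilon$ attaining $\epsilon_n^2$ within a factor of two. For each $f\in\mathcal F_\epsilon$, fix a splitting $(R_f,G_f,F_f)$ of cost at most $\Psi+n^{-2}$. Write $G_fw=\int\mathbf g_f\,w\,d\mu$, where $\mathbf g_f\in L_2(\mu;\mathbb H)$ has norm $\|G_f\|_{HS}$. Let $\Pi_f$ be the orthogonal projector onto the range of $F_f$. Let $\mathcal Z_f$ be an $n^{-1/2}$-net of the unit ball of that range, of size at most $(3\sqrt n)^{\operatorname{rank}F_f}$.

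**Stage 1: candidate densities from proxies.** Let $\widehat m_f$ be the average of $\mathbf g_f(\widehat U_i)$ over $\lfloor n/2\rfloor<i\le N$. For $z\in\mathcal Z_f$, let $\widehat p_{f,z}$ minimize
$$p'\mapsto\|B_fp'-(I-\Pi_f)\widehat m_f-z\|$$
over $\mathcal P$ to within $n^{-1/2}$. Taking the first such point in a fixed dense sequence makes the choice measurable.

**Stage 2: selection using labels.** Among the predictors $r_{f,\widehat p_{f,z}}$, let $\widehat g$ minimize the squared error on the first $\lfloor n/2\rfloor$ labeled pairs.

### 3.2 Minimax Error Bounds

The constant $C$ in the next two theorems is universal. In particular, it does not depend on $\nu$, $\mathsf M$ or $\mathcal F$. Proofs are deferred to the appendix.

**Theorem 3.1 (Upper bound).** *The expected excess risk of $\widehat g$ is at most $C(\epsilon_n^2+\Psi\log n)$, uniformly over the model.*

No estimator avoids the second term, even if it is told the regression function.

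**Theorem 3.2 (Lower bound).** *For every $f$ with $|f|\le1/2$,*
$$\psi(f)\le C\big\{\mathfrak R(\{f\})\log^3N+n^{-2}\big\}.$$

Since $\epsilon_n^2\ge1/n$, the two theorems combine as follows.

**Corollary 3.3.** *For every channel and every class $\mathcal F$,*
$$\mathfrak R+\epsilon_n^2\approx\Psi+\epsilon_n^2 .$$

For example, let $\mathcal F$ be the ball of radius $1/2$ in the RKHS of a kernel bounded by one, with eigenvalues $\lambda_j\lesssim j^{-q}$. Then $\log\mathcal N(\epsilon)\lesssim\epsilon^{-2/q}$, so $\epsilon_n^2\lesssim n^{-q/(q+1)}$. Thus $\mathfrak R\lessapprox n^{-q/(q+1)}$ if and only if $\Psi\lessapprox n^{-q/(q+1)}$.

**Remark 3.4 (No labels).** Let $\psi^\circ(f)$ be the infimum in (1) restricted to $F=0$. Let $\mathfrak R^\circ$ be the minimax risk with $f$ known and no labels, which is the empirical Bayes regret over $\mathcal P$. The same proofs show that $\mathfrak R^\circ+N^{-2}$ and $\psi^\circ(f)+N^{-2}$ agree within a factor $C\log^3N$, for every channel.

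### 3.3 Explicit rates

Let the latent covariate $X$ lie in the torus $\mathbb R^d/\mathbb Z^d$ or the $d$-dimensional simplex, with $\nu$ uniform. Let $\mathcal F$ be the Hölder ball $\{\|f\|_{C^\beta}\le1/2\}$ with $\beta>1$, and put
$$h=n^{-1/(2\beta+d)}.$$
The entropy bound $\log\mathcal N(\epsilon)\lesssim\epsilon^{-d/\beta}$ gives $\epsilon_n^2\lesssim h^{2\beta}$. From now on $n$ is sufficiently large, and constants may depend on $d$, $\beta$ and the other fixed parameters. A channel has *resolution* $\theta$ if the following two conditions hold.

- **(A1)** *Posterior concentration.* Some function $\bar X$ of the proxy satisfies $\mathbb E_0[\operatorname{dist}(X,\bar X)^\ell\mid\widehat X]\le C_\ell\theta^\ell$ for every $\ell\ge1$.
- **(A2)** *Nondegeneracy.* Some $f_0\in\mathcal F$ satisfies $\int v_{f_0}\,d\mu\ge c\theta^2$.

**Proposition 3.5.** *Every channel of resolution $\theta\le h$ satisfies*
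$$h^{2\beta}+\theta^2\min\{1,(N\theta^d)^{-1}\}\ \lessapprox\ \mathfrak R\ \lessapprox\ h^{2\beta}+\theta^2 .$$

Where a channel falls in this range depends on the shape of the noise.

**Theorem 3.6.** *On the torus, let $\theta\le h$.*

*(a) Gaussian noise. If $\widehat X=X+\theta W$ modulo one, with $W\sim N(0,I)$ independent of $X$, then*
$$\mathfrak R\approx h^{2\beta}+\theta^2\min\{1,(N\theta^d)^{-1}\}.$$

*(b) Ordinary smooth noise. If instead $\mathbb E e^{-2\pi i\,t\cdot W}=(1+|t|^2)^{-\alpha/2}$ with $\alpha>0$, then*
$$\mathfrak R\approx h^{2\beta}+\theta^2\min\{1,(N\theta^d)^{-2\alpha/(2\alpha+d)}\}.$$

*(c) Rounding. If $1/\theta$ is an integer and $\widehat X$ is the center of the grid cube of side $\theta$ containing $X$, then*
$$\mathfrak R\approx h^{2\beta}+\min\{\theta^2,(n\theta^d)^{-1}\}.$$

*For Gaussian noise with $h\le\theta\le1$, we have $\mathfrak R\lessapprox h^{2\beta}$.*

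So Gaussian noise attains the smallest rate possible at its resolution, whereas under rounding no polynomial number of unlabeled proxies changes the rate.

**Corollary 3.7.** *For Gaussian noise,*
$$\sup_{0<\theta\le1}\mathfrak R\approx n^{-2\beta/(2\beta+d)}+N^{-2/d}.$$
*Hence the oracle rate holds at all noise levels if and only if $N\gtrapprox n^{\beta d/(2\beta+d)}$. Unlabeled proxies give a polynomial improvement over $N=n$ if and only if $(\beta-1)(d-2)>2$.*

For $d=6$ and $\beta=9$, the best worst-case rate from labeled data alone is $n^{-1/3}$. With $N=n^{9/4}$ proxies it becomes $n^{-3/4}$.

Kernel eigenfeatures do not deliver this gain, because the Bayes predictor oscillates at scale $\theta$ even when $f$ is smooth.

**Proposition 3.8.** *Let $\beta>1+d/2$, take Gaussian noise with $\theta=n^{-1/d}$, and use a kernel whose RKHS is the Sobolev space $H^\beta$. There are $f\in\mathcal F$ and $p\in\mathcal P$ for which the estimator of Kim and Kim (2026) has excess risk $\gtrsim n^{-2/d}$, for every $N$, every truncation level, and every ridge parameter $\xi\ge1/n$.*

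## 4 Application to Distribution Regression

### 4.1 Setup

Let the latent covariate be a distribution $P$ on $d+1$ letters, viewed as a point of the simplex. Its proxy $\widehat P$ is the empirical distribution of $m$ independent draws from $P$. We keep $\nu$, $\mathcal F$ and $h$ from Section 3.3. This channel is not additive, and it reveals only the moments of $p$ up to order $m$.

### 4.2 Minimax bounds and rates

**Theorem 4.1.** *If $m\ge h^{-2}$, then*
$$\mathfrak R\approx n^{-2\beta/(2\beta+d)}+\frac1m\min\Big\{1,\frac{m^{d/2}}N\Big\}.$$
*If $1\le m\le h^{-2}$, then $\mathfrak R\lessapprox n^{-2\beta/(2\beta+d)}$.*

**Corollary 4.2.** *The oracle rate is attainable, up to logarithms, if and only if*
$$m\gtrapprox n^{2\beta/(2\beta+d)}\qquad\text{or}\qquad N\gtrapprox m^{d/2-1}\,n^{2\beta/(2\beta+d)}.$$
*Moreover, $\sup_m\mathfrak R\approx n^{-2\beta/(2\beta+d)}+N^{-2/d}$.*

Either large bags or many bags suffice. When $N=n$ and $(\beta-1)(d-2)>2$, the oracle rate holds for small bags and for large bags but fails in between. In that range, a bag contains predictive information that the labeled sample is too small to exploit.

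## 5 Discussion

The quantity $\Psi$ is the cost of not knowing the latent density, and (1) shows how that cost divides between proxies and labels. It concerns the excess over the Bayes predictor. The loss $\mathbb E\operatorname{Var}(f(U)\mid\widehat U)$ is incurred by every predictor and is not included.

The results have several limits. The upper bound uses a known channel, whereas Kim and Kim (2026) allow an unknown one; the lower bound applies in either case. We assume bounded responses and a latent density bounded above and below. The estimator is not computationally efficient in general, and the logarithmic factors are not optimized. Finally, heavy noise can push $\mathfrak R$ below $\epsilon_n^2$, and Corollary 3.3 does not determine the rate in that case.

# APPENDIX

## A Proof

### A.1 Proofs for Section 3.2

#### A.1.1 Notation and basic identities

Constants in A.1 are universal, and we drop the subscript $f$ when it is fixed. Conditional Cauchy–Schwarz gives $(Ku)^2\le v_f\{T(u^2)-(Tu)^2\}$ and $\omega^2\le v_f$. Hence, pointwise,
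$$|Bu|^2\le v_f\,T(u^2)\le\tfrac14T(u^2).\tag{2}$$

For any function $p$ with values in $[1/2,3/2]$, normalized or not, define
$$r_p=\frac{T(fp)}{Tp},\qquad\rho_p=r_p-Tf=\frac{K(p-1)}{Tp},\qquad\Lambda_pu=T(fu)-r_pTu=Ku-\rho_pTu.$$
Then $|r_p|\le1/2$, $|\rho_p|\le\omega$ and $\|\Lambda_pu\|\le\|u\|$. Since $\Lambda_{p'}p'=0$,
$$r_p-r_{p'}=\frac{\Lambda_{p'}(p-p')}{Tp}.\tag{3}$$
From (3) and the definition of $r_{f,p}$, respectively,
$$\|r_{f,p}-r_{f,p'}\|\le3\|B_f(p-p')\|,\qquad\|r_{f,p}-r_{f',p}\|\le3\|f-f'\|.\tag{4}$$
The excess risk of any $g$ lies between $\frac12\|g-r_{f,p}\|^2$ and $\frac32\|g-r_{f,p}\|^2$.

#### A.1.2 Auxiliary lemmas

**Lemma A.1 (Dual family).** *There are finitely many functions $\phi_1,\dots,\phi_k$ such that*

1. *$\sum_j\phi_j^2\le1$ pointwise;*
2. *$N\|Tu\|^2+n\|Bu\|^2\le1$ whenever $u=\sum_jt_j\phi_j$ and $\sum_jt_j^2\le1$;*
3. *$\sum_j\|B\phi_j\|^2\ge\psi(f)/8$.*

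*Proof. Step 1: replace the rank by a convex penalty.* Let $Su=(\sqrt N\,Tu,\sqrt n\,Bu)$ and
$$\psi_0=\inf_\Gamma\big\{\|B-\Gamma S\|_{\infty\to2}^2+\|\Gamma\|_{HS}^2\big\}.$$
Given $\Gamma$, write $\Gamma S=GT+QB$ with $\|\Gamma\|_{HS}^2=\|G\|_{HS}^2/N+\|Q\|_{HS}^2/n$, and put $R=B-\Gamma S$. Split $Q=Q_1+Q_2$, where $Q_1$ collects the singular values above $1/2$. Then $\operatorname{rank}Q_1\le4\|Q\|_{HS}^2$, $\|(I-Q_2)^{-1}\|_{\rm op}\le2$, and
$$B=(I-Q_2)^{-1}(R+GT+Q_1B).$$
This is a splitting, so $\psi(f)\le4\psi_0$.

*Step 2: exchange infimum and supremum.* For a finitely supported probability measure $\lambda$ on $\{|u|\le1\}$, let
$$L(\Gamma,\lambda)=\int\|(B-\Gamma S)u\|^2\,d\lambda(u)+\|\Gamma\|_{HS}^2 .$$
By (2), $L(0,\lambda)\le1/4$. All infima may therefore be restricted to the weakly compact convex set $\|\Gamma\|_{HS}\le1$. The function $L$ is convex and weakly lower semicontinuous in $\Gamma$, and affine in $\lambda$. Under these conditions the minimax theorem of K. Fan (1953) gives $\psi_0=\sup_\lambda\inf_\Gamma L$. Choose $\lambda=\sum_{j\le k}\lambda_j\delta_{u_j}$ with $\inf_\Gamma L\ge\psi_0/2$.

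*Step 3: shrink the visible directions.* For $t\in\mathbb R^k$, define $\Phi_0t=\sum_j\sqrt{\lambda_j}\,t_ju_j$. Put $H=(S\Phi_0)^*S\Phi_0$ and $\Phi=\Phi_0(I+H)^{-1/2}$. For $\Gamma=B\Phi_0(I+H)^{-1}(S\Phi_0)^*$,
$$\frac{\psi_0}2\le L(\Gamma,\lambda)=\|B\Phi_0(I+H)^{-1}\|_{HS}^2+\|B\Phi_0(I+H)^{-1}H^{1/2}\|_{HS}^2=\|B\Phi\|_{HS}^2 .$$
Taking the $\phi_j$ to be the columns of $\Phi$ gives the third claim. The first holds because $(I+H)^{-1/2}$ is a contraction and $\sum_j\lambda_ju_j^2\le1$. The second holds because $(S\Phi)^*S\Phi=H(I+H)^{-1}\preceq I$. ∎

For this family, let $w=\sum_j(T\phi_j)^2\le1$ and $\|g\|_w^2=\int g^2w\,d\mu$. Define
$$\Omega=\sup_{|u|\le1}\|Ku\|_w^2,\qquad V=\Omega+\sum_j\|K\phi_j\|^2 .$$

**Lemma A.2 (Choice of base density).**

*(a) $\psi(f)\lesssim V\log^2n+n^{-2}$.*

*(b) Some $p_0\in\mathcal P$ with $|p_0-1|\le1/4$ satisfies $\sum_j\|\Lambda_{p_0}\phi_j\|^2\gtrsim V$.*

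*(c) If $|p-p_0|\le\eta\le1/4$, then $\|r_p-r_{p_0}\|_w\le3\eta\sqrt\Omega$.*

*Proof.* (a) The integral $\int_0^x\sin(t)\,dt/t$ is nonnegative for $x\ge0$ and at least $1/2$ for $x\ge1$. So for $|z|\le1$ we have $\int_0^nz\sin(tz)\,dt/t\ge(|z|-1/n)/2$. The range $t\le1/n$ contributes at most $1/n$, and thus
$$|z|\le\frac3n+2\int_{1/n}^nz\sin(tz)\frac{dt}t .$$
Apply this to $Z=f(U)-Tf(\widehat U)$ and condition on $\widehat U$. We have
$$\big|\mathbb E_0[Z\sin tZ\mid\widehat U]\big|^2\le\big|\mathbb E_0[Ze^{itf(U)}\mid\widehat U]\big|^2=(K\cos tf)^2+(K\sin tf)^2 .$$
Minkowski's inequality gives $\|\omega\|_w\le3/n+4\sqrt{2\Omega}\log n$. Now use Lemma A.1 and $\sum_j\|B\phi_j\|^2=\sum_j\|K\phi_j\|^2+\|\omega\|_w^2$.

(b) Choose $|u|\le1$ with $\|Ku\|_w^2\ge\Omega/2$, and put $p^\circ=1+(u-\int u\,d\nu)/8$. Then $|\rho_{p^\circ}|\ge|Ku|/10$. Since $\Lambda_1=K$,
$$\sum_j\|(\Lambda_1-\Lambda_{p^\circ})\phi_j\|^2=\|\rho_{p^\circ}\|_w^2\ge\Omega/200 .$$
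Hence $V\lesssim\sum_j\|\Lambda_1\phi_j\|^2+\sum_j\|\Lambda_{p^\circ}\phi_j\|^2$, and either $p_0=1$ or $p_0=p^\circ$ works.

(c) By (3), the norm is at most $2\|K(p-p_0)\|_w+2\eta\|\rho_{p_0}\|_w\le2\eta\sqrt\Omega+\frac23\eta\sqrt\Omega$. ∎

#### A.1.3 Proof of Theorem 3.1

*Step 1: one candidate is accurate.* Let $(f^*,p)$ be the truth, and choose $f\in\mathcal F_\epsilon$ within $\epsilon$ of $f^*$. The proxies have density $Tp\le3/2$, and at least $N/2$ of them enter $\widehat m_f$. Thus
$$\mathbb E\widehat m_f=G_fTp,\qquad\mathbb E\|\widehat m_f-G_fTp\|^2\le3\|G_f\|_{HS}^2/N .$$
By (2), $\|B_fp\|\le1$, so some $z\in\mathcal Z_f$ is within $n^{-1/2}$ of $\Pi_fB_fp$. Since $(I-\Pi_f)F_f=0$, the Stage 1 objective at $p$ is at most
$$\Delta=\tfrac32\|R_f\|_{\infty\to2}+\|\widehat m_f-G_fTp\|+n^{-1/2}.$$
Therefore $\|B_f(\widehat p_{f,z}-p)\|\le2\Delta+n^{-1/2}$. By (4), this candidate has expected excess risk $\lesssim\epsilon^2+\Psi+1/n$.

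*Step 2: selection.* For bounded responses, least squares over $k$ fixed bounded functions on $n'$ observations has expected excess risk at most twice the best one plus $C(1+\log k)/n'$ (Györfi et al., 2002, Theorem 7.1). Apply this conditionally on Stage 1, with
$$\log k\le\log|\mathcal F_\epsilon|+(n\Psi+n^{-1})\log(3\sqrt n).$$
This gives the stated bound. ∎

#### A.1.4 Proof of Theorem 3.2

Take $(\phi_j)$ and $p_0$ from Lemmas A.1 and A.2, and write $\Lambda=\Lambda_{p_0}$. An orthogonal transformation of the vector $(\phi_j)$ preserves the conclusions of both lemmas. We may therefore assume that the $\Lambda\phi_j$ are orthogonal. Let $e_j=\Lambda\phi_j/\|\Lambda\phi_j\|$, with $e_j=0$ if $\Lambda\phi_j=0$.

*Step 1: a clipped hypercube.* Let $\eta\le1/10$ be a small universal constant, and put $\delta^2=\eta^2/(6\log N)$. For uniform signs $\sigma\in\{\pm1\}^k$, define
$$Z_\sigma=\delta\sum_j\sigma_j\phi_j,\qquad\tilde p_\sigma=p_0+\max\{-\eta,\min\{\eta,Z_\sigma\}\},\qquad p_\sigma=\frac{\tilde p_\sigma}{\int\tilde p_\sigma\,d\nu}.$$
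Then $p_\sigma\in\mathcal P$, and $r_\sigma:=r_{p_\sigma}=r_{\tilde p_\sigma}$. Let $Y\in\{\pm1\}$ have conditional mean $f(U)$. At each point $x$, Hoeffding's inequality gives $\Pr(|Z_\sigma(x)|>\eta)\le2N^{-3}$.

Fix $j$ and the other signs, and let subscripts $\pm$ indicate $\sigma_j=\pm1$. Clipping is monotone and 1-Lipschitz, so
$$u:=\tilde p_+-\tilde p_-=2\delta(\phi_j+z_j),\qquad|z_j|\le|\phi_j|\,\mathbf 1\{\max(|Z_+|,|Z_-|)>\eta\}.$$
Averaging over the other signs gives $\mathbb E\|z_j\|^2\le4N^{-3}\|\phi_j\|^2$. In particular, the event $\mathcal A_j=\{\|z_j\|^2\le1/N\}$ has probability at least $1/2$.

*Step 2: neighbors are hard to distinguish.* A labeled pair has density $\frac12T((1+yf)p_\pm)\ge1/8$, and an unlabeled proxy has density $Tp_\pm\ge1/2$. Also
$$p_+-p_-=\frac{u-p_-\int u\,d\nu}{\int\tilde p_+\,d\nu},\qquad\Big|\int u\,d\nu\Big|\le\|Tu\|,\qquad\|T(fu)\|\le\|Ku\|+\|Tu\|.$$
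Bound each observation's Kullback–Leibler divergence by its $\chi^2$ divergence. The divergence between the two laws of the whole sample is then at most $C(N\|Tu\|^2+n\|Ku\|^2)$. On $\mathcal A_j$ this is $\lesssim\delta^2$, by Lemma A.1. For small $\eta$, Pinsker's inequality bounds the total variation distance by $1/2$.

*Step 3: neighbors have different Bayes predictors.* By (3),
$$r_+-r_-=\frac{2\delta(\Lambda\phi_j+\zeta_j)}{T\tilde p_+},\qquad\zeta_j=(r_{p_0}-r_-)T\phi_j+\Lambda_{\tilde p_-}z_j .$$
Since $1/2\le T\tilde p_+\le3/2$,
$$\Delta_j:=\langle r_+-r_-,e_j\rangle\ge2\delta\big(\tfrac23\|\Lambda\phi_j\|-2\|\zeta_j\|\big).$$
It follows that $\Delta_j^2\ge4\delta^2(\frac29\|\Lambda\phi_j\|^2-4\|\zeta_j\|^2)$. Conditioning on $\sigma_j=-1$ at most doubles a nonnegative expectation. Lemma A.2(c) and $\sum_j\|\phi_j\|^2\le1$ therefore give
$$\sum_j\mathbb E\|\zeta_j\|^2\le4\,\mathbb E\|r_\sigma-r_{p_0}\|_w^2+8N^{-3}\le36\eta^2\Omega+8N^{-3}.$$

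*Step 4: sum over coordinates.* By Bessel's inequality, the excess risk of any $\widehat g$ is at least $\frac12\sum_j\langle\widehat g-r_\sigma,e_j\rangle^2$. On $\mathcal A_j$, the expectation of the $j$th summand over $\sigma_j$ and the data is at least $\Delta_j^2(1-\mathrm{TV})/4\ge\Delta_j^2/8$. Thus
$$\mathfrak R(\{f\})\ge\frac1{16}\sum_j\mathbb E[\Delta_j^2\mathbf 1_{\mathcal A_j}]\ge\frac{\delta^2}4\Big(\frac19\sum_j\|\Lambda\phi_j\|^2-144\eta^2\Omega-32N^{-3}\Big).$$
By Lemma A.2(b) and $\Omega\le V$, a small enough $\eta$ gives $V\lesssim\mathfrak R(\{f\})\log N+N^{-3}$. Lemma A.2(a) completes the proof. ∎

For the lower bound in Remark 3.4, take $S=\sqrt N\,T$ in Lemma A.1 and replace $n$ by $N$ in Lemma A.2(a). For its upper bound, run Stage 1 with $F=0$, tolerance $1/N$, and a splitting of cost at most $\psi^\circ(f)+N^{-2}$. This produces a single candidate, so Stage 2 is not needed.

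### A.2 Proofs for Section 3.3

#### A.2.1 Auxiliary lemmas

**Lemma A.3 (Lower bounds on $\psi$).** *Let $\phi_1,\dots,\phi_D$ be orthonormal in $L_2(\nu)$, with $\sum_j\phi_j^2\lesssim D$ pointwise. Suppose that $\|Tu\|\le a\|u\|$ and $\|B_fu\|\lesssim b\|u\|$ on their span $E$, and that $\sum_j\|B_f\phi_j\|^2\gtrsim b^2D$. Then*
$$\psi(f)\gtrsim\min\Big\{b^2,\ \frac{Db^2}{Na^2},\ \frac Dn\Big\},$$
*where the middle entry is omitted if $a=0$.*

*Proof.* Take a splitting and a small constant $c>0$. If $\operatorname{rank}F\ge cD$, its cost is at least $cD/n$. Otherwise $E'=E\cap\ker F$ has codimension below $cD$ in $E$, so $\|B_f|_{E'}\|_{HS}^2\gtrsim b^2D$.

The little Grothendieck inequality (Pisier, 2012, Section 5) states that
$$\sum_j\|Ru_j\|^2\le\frac\pi2\,\|R\|_{\infty\to2}^2\,\Big\|\sum_ju_j^2\Big\|_\infty .$$
Apply it to an orthonormal basis of $E'$, whose squares sum to at most $\sum_j\phi_j^2$. Since $B_f=R+GT$ on $E'$, we obtain $b^2D\lesssim D\|R\|_{\infty\to2}^2+a^2\|G\|_{HS}^2$. ∎

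**Lemma A.4 (Upper bounds on $\psi$).** *Let $(e_k)$ be an orthonormal eigenbasis of $T^*T$. Put $a_k=\|Te_k\|$ and $u_k=\langle u,e_k\rangle$.*

*(a) $\Psi\lesssim(1+\#\{k:a_k^2>1/n\})/n$.*

*(b) Suppose $\|B_fu\|^2\le\sum_kb_k^2u_k^2+\tau^2\|u\|^2$ for all $u$, with $(b_k)$ bounded. For every finite set $\mathcal I$ on which $a_k>0$,*
$$\psi(f)\le\tau^2+\sup_{k\notin\mathcal I}b_k^2+\frac1N\sum_{k\in\mathcal I}\frac{b_k^2}{a_k^2}.$$

*Proof.* (a) Let $\Pi$ project onto the span of the $e_k$ with $a_k^2>1/n$. Take $G=0$ and
$$Fu=\big(T\Pi(fu)-Tf\cdot T\Pi u,\ \omega_fT\Pi u\big).$$
Then $\operatorname{rank}F\le2\operatorname{rank}\Pi$ and $\|B_f-F\|_{\rm op}\lesssim n^{-1/2}$.

(b) The hypothesis gives a linear contraction $Q$ with $B_fu=Q((b_ku_k)_k,\tau u)$. Take $F=0$ and
$$Gg=Q\big((\mathbf 1_{k\in\mathcal I}\,b_ka_k^{-2}\langle g,Te_k\rangle)_k,\ 0\big).$$
Then $\|G\|_{HS}^2\le\sum_{k\in\mathcal I}b_k^2/a_k^2$ and $Ru=Q((\mathbf 1_{k\notin\mathcal I}\,b_ku_k)_k,\tau u)$. ∎

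#### A.2.2 Proof of Proposition 3.5

*Step 1: the upper bound.* Functions in $\mathcal F$ are uniformly Lipschitz. Thus (A1) and (2) give $\omega_f\lesssim\theta$ and $\|B_fu\|\lesssim\theta\|u\|$. Taking $R=B_f$ shows $\Psi\lesssim\theta^2$, and Theorem 3.1 applies.

*Step 2: the unlabeled term.* Let $Z=f_0(X)-Tf_0(\widehat X)$. Hölder's inequality, (A1) and (A2) give
$$\|\omega_{f_0}\|\ge\mathbb E_0|Z|\ge(\mathbb E_0Z^2)^{3/2}(\mathbb E_0Z^4)^{-1/2}\gtrsim\theta.\tag{5}$$
Partition the domain into $D\asymp\theta^{-d}$ cells of diameter $\lesssim\theta$ and mass $\asymp\theta^d$. Let $\phi_j$ be their normalized indicators. By (A1), each posterior puts half its mass on a bounded number of cells, so $\sum_j(T\phi_j)^2\gtrsim D$ pointwise. By (5), $\sum_j\|B_{f_0}\phi_j\|^2\gtrsim\theta^2D$. Apply Lemma A.3 with $a=1$ and $b=\theta$, and then Theorem 3.2. The additive $n^{-2}$ is absorbed by the next step.

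*Step 3: the oracle term.* Take $p=1$ and binary responses. Use the standard Fano family (Tsybakov, 2009, Section 2.6), with bumps of width $Ah$ and height $c_Ah^\beta$, for a large constant $A$ and then a small $c_A$. It has logarithmic size $\gtrsim(Ah)^{-d}$. The difference $g$ of any two members satisfies
$$\|g\|\asymp c_Ah^\beta,\qquad\operatorname{Lip}(g)\lesssim\|g\|/(Ah).$$
Even if the latent covariates are revealed, the pairwise divergences are $\lesssim n\|g\|^2\lesssim c_A^2h^{-d}$. By (A1),
$$\|g\|^2-\|Tg\|^2=\int v_g\,d\mu\lesssim\theta^2\operatorname{Lip}(g)^2\lesssim\|g\|^2/A^2 .$$
The Bayes predictors are therefore separated by $\gtrsim h^\beta$, and Fano's inequality gives $\mathfrak R\gtrsim h^{2\beta}$. ∎

#### A.2.3 Proof of Theorem 3.6

Let $J=\lceil\beta\rceil-1$ and $f_0(x)=c\cos2\pi x_1$, with $c$ small enough that $f_0\in\mathcal F$. All three channels satisfy (A1) with $\bar X=\widehat X$. For additive noise, write $\varphi(t)=\mathbb Ee^{-2\pi i\,t\cdot W}$. Then $\int v_{f_0}\,d\mu=\|f_0\|^2\{1-\varphi(\theta,0,\dots,0)^2\}\asymp\theta^2$. For rounding, $\int v_{f_0}\,d\mu=\theta^2\|\partial_1f_0\|^2/12+O(\theta^3)$. So Proposition 3.5 applies in each case.

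*Step 1: additive noise.* Here $Tu(v)=\mathbb Eu(v-\theta W)$. The trigonometric basis diagonalizes $T$, with $a_k=\varphi(\theta k)$ at frequency $k\in\mathbb Z^d$. Taylor expansion of $f(v-\theta W)$ gives
$$T(fu)-f\,Tu=\sum_{1\le|\gamma|\le J}\frac{\partial^\gamma f}{\gamma!}\,\mathbb E\big[(-\theta W)^\gamma u(\cdot-\theta W)\big]+\mathrm{rem},$$
where $\|\mathrm{rem}\|\lesssim\theta^\beta\|u\|$ by Minkowski's inequality. Each expectation is a Fourier multiplier of modulus $(\theta/2\pi)^{|\gamma|}|\partial^\gamma\varphi(\theta k)|$. Also $|Tf-f|+\omega_f\lesssim\theta$. Thus Lemma A.4(b) holds with
$$b_k=C\theta\max_{0\le|\gamma|\le J}|\partial^\gamma\varphi(\theta k)|,\qquad\tau=C\theta^\beta.\tag{6}$$

*Step 2: Gaussian noise.* Now $b_k\lesssim\theta(1+\theta|k|)^Ja_k$. Taking $\mathcal I=\{\theta|k|\le\sqrt{\log n}\}$ gives $\Psi\lessapprox\theta^{2\beta}+n^{-1}+\theta^{2-d}/N$. With Theorem 3.1 and Proposition 3.5, this proves (a). For $h\le\theta\le1$, Lemma A.4(a) gives $\Psi\lessapprox\theta^{-d}/n\le h^{2\beta}$, which proves the final assertion.

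*Step 3: ordinary smooth noise.* If $N\theta^d\le1$, Proposition 3.5 already gives (b). Otherwise let $L=(N\theta^d)^{1/(2\alpha+d)}$. Since $|\partial^\gamma\varphi|\lesssim\varphi$, we have $b_k\lesssim\theta a_k$. Taking $\mathcal I=\{\theta|k|\le L\}$ gives
$$\Psi\lesssim\theta^{2\beta}+\theta^2L^{-2\alpha}+\theta^2(L/\theta)^d/N\lesssim h^{2\beta}+\theta^2L^{-2\alpha}.$$

For the lower bound we may assume $\theta L^{-\alpha}\ge h^\beta$. Use the $D\asymp(L/\theta)^d$ sines and cosines with $L\le\theta|k|\le2L$, and take $a\asymp L^{-\alpha}$ and $b=\theta a$. The norm bound required in Lemma A.3 follows from (6). The bound $\sum_j\|B_{f_0}\phi_j\|^2\gtrsim b^2D$ follows from (5) and $\sum_j(T\phi_j)^2\asymp a^2D$. Hence $\psi(f_0)\gtrsim\theta^2L^{-2\alpha}$.

*Step 4: rounding.* Let $D=\theta^{-d}$. Since $\dim\mathbb H=2D$, taking $F=B_f$ gives $\Psi\le2D/n$. For the cube with center $c_j$, let $\phi_j=\sqrt D\operatorname{sign}(x_1-c_{j1})$ on that cube and $\phi_j=0$ elsewhere. Then $T\phi_j=0$ and
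$$\|K_{f_0}\phi_j\|=\theta|\partial_1f_0(c_j)|/4+O(\theta^2).$$
Lemma A.3 with $a=0$ and $b=\theta$ gives $\psi(f_0)\gtrsim\min\{\theta^2,D/n\}$. ∎

#### A.2.4 Proof of Corollary 3.7

For $d\ge2$, the function $\min\{\theta^2,\theta^{2-d}/N\}$ has maximum $N^{-2/d}$, attained at $\theta=N^{-1/d}\le h$. For $d=1$, both this function and $N^{-2}$ are at most $1/n\le h^{2\beta}$. Finally, $2/d<2\beta/(2\beta+d)$ is equivalent to $(\beta-1)(d-2)>2$. ∎

#### A.2.5 Proof of Proposition 3.8

Take $f=f_0$, $\ell=\lfloor1/\theta\rfloor$ and $p=1+\frac12\sin(2\pi\ell x_1)$. Taylor expansion and Gaussian integration by parts give, uniformly,
$$r_{f,p}=f+\theta^2\,\partial_1f\;\partial_1\log Tp+O(\theta^2).$$
The function $\partial_1\log Tp$ has mean zero, period $1/\ell$ and norm $\asymp\ell$. Multiplication by $\partial_1f$ shifts its frequencies by $\pm1$ without overlap. So the projection of $r_{f,p}$ onto frequencies $|k|\ge\ell-1$ has norm $\gtrsim\theta$.

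The estimator minimizes the empirical squared error plus $\xi$ times the squared RKHS norm over a linear subspace. Comparison with the zero function bounds its squared RKHS norm by $1/\xi\le n$. Its projection onto the same frequencies therefore has norm $\lesssim\sqrt n\,\theta^\beta=\theta^{\beta-d/2}=o(\theta)$. Its excess risk is thus $\gtrsim\theta^2$ for every sample. ∎

### A.3 Proofs for Section 4

Identify $P$ with $x\in\mathbb R_+^d$ satisfying $\sum_lx_l\le1$. Put $\theta=m^{-1/2}$, $J=\lceil\beta\rceil-1$ and $A(x)=\operatorname{diag}(x)-xx^\top$. Let $\mathcal V_k$ be the space of orthogonal polynomials of degree $k$ in $L_2(\nu)$. We use two classical facts (Derriennic, 1985; Dunkl and Xu, 2014). The operator $\operatorname{div}(A\nabla)$ acts on $\mathcal V_k$ as $-k(k+d)$. The Bernstein–Durrmeyer operator, which here equals $T^*T$, acts on $\mathcal V_k$ as
$$a_k^2=\prod_{i=1}^k\frac{(m+1-i)_+}{m+d+i}\le e^{-k(k-1)/(2m)}.\tag{7}$$

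*Proof of Theorem 4.1. Step 1: small bags.* If $m\le h^{-2}$, Lemma A.4(a) and (7) give $\Psi\lesssim(m\log n)^{d/2}/n\lessapprox h^{2\beta}$. From now on let $m\ge h^{-2}$.

*Step 2: resolution.* Under $\nu$, the posterior is Dirichlet with parameter sum $m+d+1$. Its coordinates are sub-Gaussian with variance proxy at most $1/(4m)$ (Marchal and Arbel, 2017). So (A1) holds with $\bar X$ the posterior mean. For $f_0=cx_1$ we have $\int v_{f_0}\,d\mu=(1-a_1^2)\operatorname{Var}_\nu f_0\asymp1/m$, which is (A2). Proposition 3.5 gives the lower bound and the upper bound $h^{2\beta}+1/m$. It remains to show that $\Psi\lessapprox h^{2\beta}+m^{d/2-1}/N$.

*Step 3: reduce to differential operators.* Let $\mathcal D_lg=(A\nabla g)_l$. The columns of $A$ are tangent to the faces of the simplex, so integration by parts has no boundary terms. Against the Dirichlet density it gives, for polynomials $g$,
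$$T(x_lg)=\bar X_l\,Tg+\frac{T\mathcal D_lg}{m+d+1}.\tag{8}$$
The Taylor polynomial of $f$ at $\bar X$ has degree $J$ and bounded coefficients. The remainder is $O(|x-\bar X|^\beta)$. Hence
$$\|K_fu\|\lesssim\sum_{1\le|\gamma|\le J}\|K_{x^\gamma}u\|+\theta^\beta\|u\|.$$
Apply (8) repeatedly to $T(x^\gamma u)$, and use $|Tx^\gamma-\bar X^\gamma|+\omega_f\lesssim\theta$. For polynomial $u$ this yields
$$\|B_fu\|\lesssim\theta\|Tu\|+\frac1m\sum_{l\le d}\ \sum_{|\gamma|<J}\|T\mathcal D_l(x^\gamma u)\|+\theta^\beta\|u\|.$$

*Step 4: a diagonal bound.* The map $u\mapsto\mathcal D_l(x^\gamma u)$ raises degree by at most $J$, and by integration by parts so does its adjoint. It therefore sends $\mathcal V_k$ into $\bigoplus_{|i-k|\le J}\mathcal V_i$. Its norm on $\mathcal V_k$ is $\lesssim k+1$, because every $g$ of degree at most $i$ satisfies
$$\|\mathcal D_lg\|^2\le\int\nabla g^\top A\nabla g\,d\nu\le i(i+d)\|g\|^2 .$$
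Since $(a_k)$ is nonincreasing and polynomials are dense, Lemma A.4(b) holds with $\tau=C\theta^\beta$ and, on $\mathcal V_k$,
$$b_k=C(\theta+k/m)\,a_{(k-J)_+}.$$

Let $\mathcal I$ index the basis polynomials of degree at most $L=2\sqrt{m\log n}+J+1$. Then $|\mathcal I|\lesssim L^d$, and $L\le m/2$ for large $n$. For $k\le L$, (7) gives $a_{(k-J)_+}\lesssim a_k$, so $b_k^2/a_k^2\lesssim(\log n)/m$. For $k>L$, it gives $b_k^2\lesssim n^{-2}$, since $b_k=0$ when $k>m+J$. Therefore
$$\Psi\lesssim h^{2\beta}+\frac{m^{d/2-1}(\log n)^{d/2+1}}N,$$
and Theorem 3.1 completes the proof. ∎

*Proof of Corollary 4.2.* For $m\ge h^{-2}$, compare the two terms in Theorem 4.1. For $m\le h^{-2}$, the second condition holds automatically, because $m^{d/2-1}h^{-2\beta}\le h^{-d-2\beta}=n$. The supremum is computed as in Corollary 3.7, with $m=\lceil N^{2/d}\rceil$. ∎
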